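# A Two-Point Principle for Adaptive Control of Linear Quadratic Systems, and When Reward Biasing Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive linear quadratic control with state feedback when the system matrices and the noise law are known only to lie in a given class. The matrices range over any compact set of stabilizable and detectable pairs. The noise is i.i.d., centered, sub-Gaussian and not purely singular, uniformly over the class.

We prove that such a class is hardly more difficult than its two-element subsets. For each horizon $T$, one controller has, at every system in the class, expected regret at most $O(\log(NT)\log T)$ times one plus the minimax regret of the hardest pair containing that system. Here $N$ is the size of a fine net of the class. It is polynomial in $T$ for Hölder-continuous parametric families of noise laws and their translates, and the factor $\log N$ cannot be removed. The regret of a pair is given, up to logarithms, by an explicit Hellinger quantity.

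The controller is a likelihood version of the Augmented RBMLE-UCB algorithm with a probing signal. We then show that the reward bias can replace probing, at the price of further logarithms, if the state cost is positive definite, the true state matrix is invertible, and the noise is comparably sensitive to shifts in all directions. Neither of the last two conditions can be dropped. Without them, optimism can incur regret of order $\sqrt T$ on two-element classes where probing gives $O(\log^2T)$.

## 1 Introduction

A controller acts on the system $x_{t+1}=A^\star x_t+B^\star u_t+w_{t+1}$, observes the state, and pays $x_t^\top Qx_t+u_t^\top Ru_t$ at each step. It is told only that the matrices and the law of the i.i.d. noise belong to a class $\mathcal M$. Its regret is its excess cost over a controller that knows the system.

Mete, Singh and Kumar [1] combined the Reward-Biased Maximum Likelihood Estimate (RBMLE) of [2] with the Upper Confidence Bound (UCB) method of [5]. They proved that the resulting algorithm, ARBMLE, has regret $\tilde O(\sqrt T)$. This order is optimal for unstructured matrices and Gaussian noise [6].

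RBMLE, however, was designed for general parameter sets [3, 4], and the best achievable regret depends on the set. It is polylogarithmic when $B^\star$ is known [7], and intermediate powers of $T$ occur in structured problems [10]. The noise law also matters, since bounded noise can allow identification at rate $1/T$ [12]. Two questions follow. What regret is achievable at a given system in a given class? Does reward biasing achieve it?

### 1.1 The Contributions

Our results concern state feedback, a known horizon, and expected regret. Assumptions 1 and 2 below give the conditions on the matrices and the noise. We need no stabilizing controller, no convexity or smoothness of the parameter set, and no shape constraint on the noise. The noise law may be unknown and may be tied to the matrices.

1. **A two-point principle.** We define an explicit quantity $\Gamma_T(M^\star)$ for each system $M^\star\in\mathcal M$. Up to constants, it is a lower bound for the hardest two-element subclass containing $M^\star$ (Theorem 3.1). One controller attains it at all $M^\star$ simultaneously, up to a factor $\log(NT)\log T$, where $N$ is the size of a net of $\mathcal M$ (Theorem 3.2). This determines, up to $\log^2T$, the minimax regret of every class with nets of polynomial size. The factor $\log N$ is necessary (Proposition 3.4).

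2. **When reward biasing suffices.** Suppose $Q\succ0$, $A^\star$ is invertible, and the true noise law is isotropic in the sense of (6). Then the likelihood version of ARBMLE, with bias weight at least $T$ and no probing, attains $\Gamma_T(M^\star)$ up to a power of $\log(NT)$ (Theorem 3.5).

3. **When it does not.** For $Q\succ0$, this conclusion fails by a factor of order $\sqrt T$ at every singular $A^\star\ne0$ under Gaussian noise. It also fails at every invertible $A^\star$ of dimension at least two when the noise mixes Gaussian and uniform coordinates (Theorem 3.6).

### 1.2 Previous Works

Long-term average optimality of RBMLE for linear systems was proved in [3] for finite parameter sets and in [4] for compact ones. Square-root regret was obtained by optimism in [1, 5] and by input perturbation in [6, 8]. Structural conditions for logarithmic or polylogarithmic regret appear in [7, 9, 11].

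The closest work is that of Liu [10], who finds the exact order of the minimax regret for affinely parameterized families with Gaussian noise. Liu uses a two-point lower bound and measures information at a probing amplitude equal to the mismatch between two optimal controllers. Our definition (3) extends that idea to general noise. The results of [10] cover partial observations and have no logarithmic gap, whereas ours do not. Our results allow arbitrary parameter sets and unknown non-Gaussian noise, hold at each system rather than only in the worst case, and identify conditions under which optimism is enough.

Two-point benchmarks come from statistics [13, 14], where they are not always attainable, even for a location parameter [15]. General decision problems require a minimax quantity over the whole class [16], and pairs do not suffice. For example, in a bandit where one of $N$ arms pays one and the rest pay zero, every pair of models has regret at most one, while the class has regret of order $N$. Failure of optimism is known for linear bandits [17].

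Our proofs borrow the counting of badly predicted steps from [5], the Hellinger analysis of likelihood confidence sets as in [19], and a pigeonhole argument from [18].

### 1.3 The Two-Point Approach

Suppose two models have optimal gains at distance $k$. Until they are told apart, a controller loses about $k^2$ per step under one of them. Probing with amplitude $k$ is therefore affordable.

In a general decision problem, each alternative could require its own probe. In a linear system, the state and input act on the law of the next state only by translation, and the Hellinger distance is translation invariant. This has two consequences (Lemma A.1):

- A probe that is $r\ge1$ times larger gives at most $O(r^2)$ times the information, while costing $r^2$ times as much.
- A random probe is, up to a constant, as informative as the best probe of the same size.

Thus one random probe tests all alternatives at once.

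## 2 Problem Formulation

Let $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $d=n+m$, $z_t=(x_t,u_t)$ and $\theta=[A\ B]$. A *model* is a pair $M=(\theta,\mu)$. Under it,
$$x_0=0,\qquad x_{t+1}=\theta z_t+w_{t+1},$$
where the $w_t$ are i.i.d. with law $\mu$. The weights $Q\succeq0$ and $R\succ0$, the class $\mathcal M$ and the horizon $T\ge2$ are known. Controllers are causal and may be randomized.

**Assumption 1.** The parameters $\theta$ of all models lie in a compact set $\mathcal S$ on which $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable.

**Assumption 2.** There is $\sigma\ge1$ such that, for every law $\mu$ in the class and independent $w,w'\sim\mu$,
$$\mathbb Ew=0,\qquad \mathbb E e^{|w|^2/\sigma^2}\le2,\qquad \mathbb P(w-w'\in F)\ge\sigma^{-1}\mathrm{Leb}(F)$$
for all Borel subsets $F$ of the ball of radius $1/\sigma$ about the origin.

Every centered sub-Gaussian law with a nonzero absolutely continuous part satisfies Assumption 2 for some $\sigma$. Indeed, it dominates a bounded nonzero density, whose autocorrelation is continuous and positive at zero.

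We write $\|\cdot\|$ for the operator norm. Unless stated otherwise, positive constants $c,C$ depend only on $\mathcal S,Q,R,\sigma$.

### 2.1 Controller Design for a Known System

Let $P(\theta)$ be the stabilizing solution of the Riccati equation, $K(\theta)$ the optimal gain, $L(\theta)=A+BK(\theta)$, and $J(\theta)=\operatorname{tr}P(\theta)$. Thus $J$ is the optimal average cost under identity noise covariance, and
$$P=Q+K^\top RK+L^\top PL,\qquad RK+B^\top PL=0.\tag{1}$$
These maps are smooth near $\mathcal S$, hence Lipschitz on it. By compactness, there is a least integer $\tau\ge2$ with $\|L(\theta)^\tau\|\le1/2$ on $\mathcal S$. A star denotes evaluation at the true model $M^\star=(\theta^\star,\mu^\star)$.

Let $\Sigma^\star$ be the covariance of $\mu^\star$, and put $\bar R=R+B^{\star\top}P^\star B^\star$. The regret of a controller $\pi$ is
$$\begin{aligned}\mathcal R_T(\pi,M^\star)&=\mathbb E\Big[\sum_{t<T}(x_t^\top Qx_t+u_t^\top Ru_t)+x_T^\top P^\star x_T\Big]-T\operatorname{tr}(P^\star\Sigma^\star)\\&=\mathbb E\sum_{t<T}(u_t-K^\star x_t)^\top\bar R\,(u_t-K^\star x_t).\end{aligned}\tag{2}$$
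The terminal term makes this completion of squares exact. Dropping it preserves all our upper bounds. For a subclass $\mathcal M'$, write $\mathcal R_T(\mathcal M')=\inf_\pi\sup_{M\in\mathcal M'}\mathcal R_T(\pi,M)$.

### 2.2 The Two-Point Modulus

Let $H$ be the Hellinger metric, $H^2(\nu,\nu')=1-\int\sqrt{d\nu\,d\nu'}$, and let $\mu+a$ be the translate of $\mu$ by $a$. For $M=(\theta,\mu)$ put
$$\Delta=\theta-\theta^\star,\qquad k=\|K(\theta)-K^\star\|,\qquad h_M(z)=H(\mu^\star,\mu+\Delta z).$$
Thus $h_M(z)$ is the distance between the two laws of the next state. Define
$$\mathcal I(M^\star,M)=\sup_{|x|^2+|v|^2\le1}h_M(x,K^\star x+kv)^2,\tag{3}$$
$$\gamma_T(M^\star,M)=\frac{k^2}{\mathcal I(M^\star,M)+1/T},\qquad \Gamma_T(M^\star)=\sup_{M\in\mathcal M}\gamma_T(M^\star,M).\tag{4}$$
The quantity $\gamma_T$ is the loss per step multiplied by the time needed to separate the pair, capped at $T$.

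### 2.3 Construction of the Confidence Set

A finite set $\mathcal M_T\subset\mathcal M$ is a *net* if every $M^\star\in\mathcal M$ has some $M^\circ=(\theta^\circ,\mu^\circ)\in\mathcal M_T$ with
$$\|\theta^\circ-\theta^\star\|\le T^{-2},\qquad \sup_{|z|\le1}h_{M^\circ}(z)\le T^{-2}.$$
The upper bounds assume that a net is given. Put $N=|\mathcal M_T|$ and $\ell=\log(NT^2)$.

A finite class is its own net. Nets of size polynomial in $T$ exist if, for some $p>0$, the laws satisfy $H(\mu,\mu+a)=O(|a|^p)$ uniformly and have polynomial Hellinger covering numbers. This includes every subset of $\mathcal S$ with Gaussian noise, or with noise uniform on an unknown ellipsoid.

Let $p_M(\cdot\mid z)$ be a jointly measurable density of $\mu+\theta z$ with respect to the sum of these laws over $\mathcal M_T$. Set
$$V_t(M)=-\sum_{s<t}\log p_M(x_{s+1}\mid z_s),\qquad W_t(M)=\sum_{s<t}|x_{s+1}-\theta z_s|^2.$$
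With $t_j=j\tau$ and $\mathcal C_0=\mathcal M_T$, define
$$\mathcal C_j=\Big\{M\in\mathcal C_{j-1}:\ V_{t_j}(M)\le\min_{\mathcal M_T}V_{t_j}+3\ell,\quad W_{t_j}(M)\le\min_{\mathcal M_T}W_{t_j}+17\sigma^2\ell\Big\}.\tag{5}$$
The likelihood test gives the rate of learning, and the least-squares test gives stability.

## 3 The Likelihood ARBMLE Algorithm

**Algorithm 1.** Fix a bias weight $\alpha\in[0,\infty]$. In episode $j=0,1,\dots$:

1. Choose $M_j=(\theta_j,\mu_j)\in\arg\min_{M\in\mathcal C_j}\{V_{t_j}(M)+\alpha J(\theta)\}$. For $\alpha=\infty$, minimize $J$ alone, which is the UCB rule. If $\mathcal C_j$ is empty, minimize $W_{t_j}$ over $\mathcal M_T$.
2. *With probing*, let $\varepsilon_j=1/T+\operatorname{diam}\{K(\theta):(\theta,\mu)\in\mathcal C_j\}$, where the empty set has diameter zero. *Without probing*, let $\varepsilon_j=0$.
3. For $t_j\le t<t_{j+1}$, apply $u_t=K(\theta_j)x_t+\varepsilon_j\eta_t$, where the $\eta_t$ are independent and uniform on the unit ball.

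Assumptions 1 and 2 are in force in all statements. The proofs are in the Appendix.

**Theorem 3.1.** For any two models, $\mathcal R_T(\{M^\star,M\})\ge c\,\gamma_T(M^\star,M)-C$.

**Theorem 3.2.** Let $\pi$ be Algorithm 1 with probing and any $\alpha$. For every $M^\star\in\mathcal M$,
$$\mathcal R_T(\pi,M^\star)\le C\log(NT)\,\big(1+\Gamma_T(M^\star)\log T\big).$$

Combining the two theorems gives the main conclusion.

**Corollary 3.3 (two-point principle).** For this controller and every $M^\star\in\mathcal M$,
$$\mathcal R_T(\pi,M^\star)\le C\log(NT)\log T\,\Big(1+\sup_{M\in\mathcal M}\mathcal R_T(\{M^\star,M\})\Big).$$
Moreover, with $\Gamma_T=\sup_{M^\star}\Gamma_T(M^\star)$,
$$c\,\Gamma_T-C\le\mathcal R_T(\mathcal M)\le C\log(NT)\,(1+\Gamma_T\log T).$$

A controller can of course do better at one particular system, for instance by always applying its optimal gain. Theorem 3.1 says that a controller doing much better than $\Gamma_T(M^\star)$ at $M^\star$ pays that order at another member of the class, whenever $\Gamma_T(M^\star)$ is large.

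**Proposition 3.4.** Suppose $\mathcal S$ has an interior point with $PL\ne0$, and $\sigma$ is large enough. Whenever $C\le\log N\le\sqrt T$, there is a class of $N+1$ models with $\Gamma_T\le C$ and $\mathcal R_T(\mathcal M)\ge c\log N$.

Theorem 3.2 makes no use of the bias. We now ask whether the bias can replace the probing. Let $\omega(r)=\sup_{|a|\le r}H(\mu^\star,\mu^\star+a)$. Call $\mu^\star$ *isotropic* if, for some $C_0$,
$$\omega(r)\le C_0\sup_{|s|\le r}H(\mu^\star,\mu^\star+se)\quad\text{for all }r>0\text{ and unit vectors }e.\tag{6}$$
Nondegenerate Gaussian laws and uniform laws on convex bodies are isotropic. For them, $H^2(\mu,\mu+a)$ has order $\min(1,|a|^2)$ and $\min(1,|a|)$, respectively. So are all rotation-invariant laws and all laws on the line.

**Theorem 3.5.** Let $\pi$ be Algorithm 1 without probing, with $\alpha\in[T,\infty]$. Suppose $M^\star\in\mathcal M$, $P^\star L^\star$ is invertible, and $\mu^\star$ is isotropic. Then
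$$\mathcal R_T(\pi,M^\star)\le C\log^2(NT)\,\big(1+\Gamma_T(M^\star)\log^2T\big),$$
where $C$ also depends on $C_0$ and $\|(P^\star L^\star)^{-1}\|$.

The two additional hypotheses concern only the true model. Neither can be omitted.

**Theorem 3.6.** Let $\theta^\star$ be stabilizable and detectable. Suppose that one of the following holds.

- (a) $P^\star L^\star$ is singular and nonzero, and $\mu^\star$ is standard Gaussian.
- (b) $n\ge2$, $P^\star L^\star$ is invertible, and $\mu^\star$ has independent coordinates, the first standard Gaussian and the others uniform on $[-1,1]$.

Then there is a set $\mathcal S$ satisfying Assumption 1 with the following property. For every large $T$, there is $\theta\in\mathcal S$ such that the class $\{(\theta^\star,\mu^\star),(\theta,\mu^\star)\}$ has $\Gamma_T(M^\star)\le C$, while Algorithm 1 without probing has regret at least $c\sqrt T$ at $M^\star$, for every $\alpha\in[T,\infty]$. Here the net is the class itself, and the constants may depend on $M^\star$.

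By (1), $A=(I+BR^{-1}B^\top P)L$, so $PL$ and $A$ have the same rank when $Q\succ0$. Hence, for $Q\succ0$, standard Gaussian noise and $A^\star\neq0$, the bound of Theorem 3.5 holds uniformly over classes exactly when $\det A^\star\ne0$.

## 4 Examples

**The square-root bound.** Put $D^\star=\Delta\binom{I}{K^\star}$ and $b=B-B^\star$. The laws $\mu^\star$ and $\mu+a$ have means differing by $a$, so Cauchy–Schwarz gives $|a|\le C(1+|a|)H(\mu^\star,\mu+a)$. Therefore
$$\mathcal I\ge c\big(\|D^\star\|^2+k^2\|b\|^2\big)\ge ck^4,$$
where the last step uses $k\le C(\|D^\star\|+\|b\|)$. Thus $\Gamma_T\le C\sqrt T$ for every class. For known Gaussian noise, the first inequality can be reversed up to a constant. This gives the state-feedback analogue of the index in [10], now for any compact parameter set.

**An unknown noise law.** Suppose $\mathcal M$ is the product of a set of parameters and a set of laws. For $M=(\theta,\mu)$ and $M'=(\theta,\mu^\star)$, the triangle inequality gives $h_{M'}(z)\le h_M(z)+h_M(0)$. Hence $\gamma_T(M^\star,M)\le4\gamma_T(M^\star,M')$. With polynomial nets, not knowing the law therefore costs only logarithmic factors relative to the two-point benchmark for the known law.

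**A continuum of exponents.** Let the law be known, with $H^2(\mu,\mu+a)\asymp|a|^\kappa$ for $|a|\le1$. Consider the curve
$$\theta_\delta=\theta^\star+\delta[-bK^\star\ \ b]+\delta^p[E\ \ 0],\qquad0\le\delta\le\delta_0,$$
where $1<p\le2$, $E\ne0$, $b^\top P^\star L^\star\ne0$ and $\delta_0$ is small. Lemma A.4 and the Lipschitz property give $k\asymp\delta$. Hence $\mathcal I\asymp\delta^{p\kappa}$ and
$$\Gamma_T(M^\star)\asymp T^{\max\{0,\,1-2/(p\kappa)\}}.$$
Every exponent in $[0,1/2]$ occurs. If $P^\star L^\star$ is invertible, reward biasing attains each of them with the same choice $\alpha=T$.

## 5 Concluding Remarks

Under Assumptions 1 and 2, the regret of a class with polynomial nets is determined, up to logarithms, by its pairs. Reward biasing attains the same benchmark under the conditions of Theorem 3.5.

The reason is a quantitative form of the Kumar–Becker inequality. An optimistic model whose gain is wrong by $k$ must mispredict its own closed loop by at least order $k^2$. When $P^\star L^\star$ is invertible, no affordable probe produces a prediction error of larger order than the model's own gain does. Isotropy then says that errors of equal size are comparably easy to detect.

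The algorithm enumerates a net, and our constants can be exponential in the dimension. The noise is i.i.d., whereas [1] allows martingale differences. It remains open whether the principle extends to dependent noise, to purely singular laws, or to partial observations with non-Gaussian noise.

# Appendix

## A Preliminary Lemmas

Probabilities and expectations refer to $M^\star$ unless marked otherwise. Let $\mathcal F_t$ be the history up to and including $z_t$. Hellinger distances between translates are lower semicontinuous in the shift, hence measurable. For a nonnegative function $\varphi$ on $\mathbb R^d$, write $\bar\varphi=\sup_{|y|\le1}\varphi(y)$.

**Lemma A.1.** Let $\mu$ be a law on $\mathbb R^n$ and $E$ an $n\times d$ matrix. Put $\varphi(y)=H(\mu^\star,\mu+Ey)$ and $\psi(y)=H(\mu,\mu+Ey)$.

(a) For all $y$, $\varphi(y)\le(1+2|y|)\bar\varphi$.

(b) Let $Y=(w,\eta)$, where $w\sim\mu^\star$ and $\eta$ is independent and uniform on the unit ball. Fix $y_0$ and let $q^2=\mathbb E\varphi(y_0+Y)^2$. Then $\bar\psi\le Cq$ and $\bar\varphi\le C(1+|y_0|)q$.

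*Proof.* By translation invariance, $\psi$ is even and subadditive, and
$$|\varphi(y)-\varphi(y')|\le\psi(y-y')\le\varphi(y)+\varphi(y').$$
For $y\ne0$ and $j=\lceil|y|\rceil$, this gives $\varphi(y)\le\varphi(y/j)+(j-1)\psi(y/j)\le(2j-1)\bar\varphi$. Part (a) follows.

For (b), let $Y'$ be an independent copy of $Y$. Then $\mathbb E\psi(Y-Y')^2\le4q^2$. By Assumption 2, the law of $Y-Y'$ dominates $c\,\mathrm{Leb}$ on a ball of constant radius $r$. Thus $\int_{|v|\le r}\psi(v)^2dv\le Cq^2$.

For $|y|\le r/2$, integrate $\psi(y)^2\le2\psi(v)^2+2\psi(y-v)^2$ over $|v|\le r/2$ to obtain $\psi(y)\le Cq$. Subadditivity gives $\psi(y)\le C(1+|y|)q$ for all $y$. Finally, take expectations in $\varphi(y)\le\varphi(y_0+Y)+\psi(y-y_0-Y)$. ∎

Part (a) also shows that exchanging $M$ and $M^\star$ changes $\mathcal I$ by a factor of at most $25$. So $\gamma_T$ is symmetric up to a constant, and Theorems 3.1 and 3.2 determine the regret of a pair up to logarithms.

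Let $r_M(\cdot\mid z)$ be the density, with respect to $\mu^\star+\theta^\star z$, of the absolutely continuous part of $\mu+\theta z$. Set
$$U_t(M)=-\sum_{s<t}\log r_M(x_{s+1}\mid z_s)\in(-\infty,\infty].$$

**Lemma A.2.** For any controller, $\mathbb P(\max_{s\le t}U_s(M)>1)\le144\,\mathbb E\sum_{s<t}h_M(z_s)^2$.

*Proof.* Put $\xi_s=r_M(x_{s+1}\mid z_s)^{1/2}$, $h_s=h_M(z_s)$ and $a=\mathbb E\sum_{s<t}h_s^2$. Given $\mathcal F_s$, the mean of $\xi_s$ is $1-h_s^2$, and the mean of $(\xi_s-1)^2$ is at most $2h_s^2$. By the inequalities of Markov and Doob, outside an event of probability $8a+8a+128a$,
$$\sum_{s<t}(\xi_s-1)^2\le\tfrac14,\qquad\sum_{s<t}h_s^2\le\tfrac18,\qquad\max_{t'\le t}\Big|\sum_{s<t'}(\xi_s-1+h_s^2)\Big|\le\tfrac18.$$
Since $\log\xi\ge(\xi-1)-(\xi-1)^2$ for $\xi\ge1/2$, all partial sums of $\log\xi_s$ are then at least $-1/2$. ∎

**Lemma A.3.** There is $c_1>0$ such that, for any controller, any matrix $E$ and any $t\ge C$,
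$$\mathbb P\Big(\sum_{s<t}|Ex_s|^2\ge c_1\|E\|^2t\Big)\ge7/8.$$

*Proof.* Choose a unit vector $e$ with $|Ex|\ge\|E\||e^\top x|$ for all $x$. The function $f(a)=\min(1,a^2)$ satisfies $f(a-a')\le2f(a)+2f(a')$. Hence, for every $a$,
$$\mathbb Ef(a+e^\top w)\ge\tfrac14\mathbb Ef(e^\top(w-w'))\ge c.$$
Apply Azuma's inequality to $f(e^\top x_s)$, $1\le s<t$. ∎

The next lemma contains a quantitative form of the inequality of Kumar and Becker [2].

**Lemma A.4.** For $\theta\in\mathcal S$, with $K,L,P$ evaluated at $\theta$, put $b=B-B^\star$, $D=\Delta\binom IK$ and $X=\sum_{i\ge0}L^i(L^i)^\top$. Then
$$J(\theta)-J(\theta^\star)=\operatorname{tr}\big(X(K-K^\star)^\top\bar R(K-K^\star)\big)+2\langle P^\star LX,D\rangle-\operatorname{tr}(XD^\top P^\star D).\tag{7}$$
Moreover,
$$k^2\le C\big(J(\theta)-J(\theta^\star)\big)_++C\|D\|,\qquad\|b^\top P^\star L^\star\|\le C(k+\|D\|).\tag{8}$$

*Proof.* Since $A^\star+B^\star K=L-D$, completion of squares gives
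$$Q+K^\top RK+(L-D)^\top P^\star(L-D)-P^\star=(K-K^\star)^\top\bar R(K-K^\star).$$
Combining this with (1),
$$(P-P^\star)-L^\top(P-P^\star)L=(K-K^\star)^\top\bar R(K-K^\star)+L^\top P^\star D+D^\top P^\star L-D^\top P^\star D.$$
Solving this Lyapunov equation and taking traces gives (7). Since $I\preceq X\preceq CI$, the first inequality in (8) follows.

The same equation gives $\|P-P^\star\|\le C(k+\|D\|)$. Also, $L-L^\star=B^\star(K-K^\star)+D$. By (1),
$$b^\top P^\star L^\star=-R(K-K^\star)-B^\top(PL-P^\star L^\star),$$
which proves the second inequality. ∎

## B Regret Analysis

Consider either version of Algorithm 1. Its gains and probes are bounded, so we may assume that $T$ exceeds a suitable constant. Let $M^\circ$ be a net element associated with $M^\star$. Write
$$\Delta_j=\theta_j-\theta^\star,\quad K_j=K(\theta_j),\quad G_j=\begin{pmatrix}I&0\\K_j&\varepsilon_jI\end{pmatrix},\quad\rho=\sum_{t<T}|u_t-K^\star x_t|^2.$$
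By (2), it suffices to bound $\mathbb E\rho$. Define $q_i(M)^2=\mathbb E[h_M(z_{t_i+1})^2\mid\mathcal F_{t_i}]$.

Let $\Lambda\ge\ell$ be the smallest number such that, for all $M\in\mathcal M_T$ and all $t,t_j\le T$,
$$|w_t|^2\le\sigma^2\Lambda,\qquad\sum_{s\le t}|w_s|^2\le\sigma^2(t+\Lambda),\tag{9}$$
$$\Big|2\sum_{s<t}\langle w_{s+1},\Delta z_s\rangle\Big|\le\frac12\sum_{s<t}|\Delta z_s|^2+8\sigma^2\Lambda,\tag{10}$$
$$U_t(M)\ge2\sum_{s<t}h_M(z_s)^2-2\Lambda,\tag{11}$$
$$\sum_{i<j}h_M(z_{t_i+1})^2\ge\frac12\sum_{i<j}q_i(M)^2-\Lambda.\tag{12}$$

The first inequality in (9) is controlled by Markov's inequality. The others are controlled by Ville's inequality for exponential supermartingales, using respectively:

- the bound $\mathbb Ee^{|w|^2/\sigma^2}\le2$;
- its consequence for centered laws, $\mathbb Ee^{\langle a,w\rangle}\le e^{\sigma^2|a|^2}$;
- the bound $\mathbb E[\xi_s\mid\mathcal F_s]\le e^{-h_s^2}$, in the notation of Lemma A.2;
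- the inequality $e^{-a}\le1-a/2$ on $[0,1]$.

A union bound gives, for $y\ge0$,
$$\mathbb P(\Lambda>\ell+y)\le(2T+1+4N)e^{-\ell-y}\le5T^{-1}e^{-y}.\tag{13}$$

**Lemma B.1 (stability).** Almost surely, $\max_{t<T}|z_t|^2\le C\Lambda$, and $\sum_{s<t}|z_s|^2\le C(t+\Lambda)$ for all $t\le T$.

*Proof.* Put $\bar z=\max_{t<T}|z_t|$. The chosen model always satisfies $W_{t_j}(M_j)\le W_{t_j}(M^\circ)+17\sigma^2\ell$. Expanding the squares and using (10),
$$\sum_{s<t_j}|\Delta_jz_s|^2\le g^2:=66\sigma^2\Lambda+3T^{-3}\bar z^2.\tag{14}$$
During episode $j$, with $B_j$ the input matrix of $\theta_j$,
$$x_{t+1}=L(\theta_j)x_t+\varepsilon_jB_j\eta_t-\Delta_jz_t+w_{t+1}.\tag{15}$$

We first show that $y=\bar z/g$ is bounded. Assume $y\ge1$. Call episode $j$ *bad* if $|\Delta_jz_t|>g\sqrt y$ at some time in it. Choose one such time $s_i$ in the $i$-th bad episode, and set $\tilde Z_i=g^2I+\sum_{l<i}z_{s_l}z_{s_l}^\top$.

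If that episode has index $j$, then (14) gives $\operatorname{tr}(\Delta_j\tilde Z_i\Delta_j^\top)\le Cg^2$. Hence $z_{s_i}^\top\tilde Z_i^{-1}z_{s_i}\ge y/C$. If there are at least $2d+1$ bad episodes, it follows that
$$(y/C)^{2d+1}\le\det(\tilde Z_{2d+2}/g^2)\le\big(1+(2d+1)y^2\big)^d,$$
so $y\le C$.

Suppose instead that at most $2d$ episodes are bad. In a complete episode that is not bad, (15) gives $|x_{t_{j+1}}|\le\frac12|x_{t_j}|+Cg\sqrt y$. In any episode, all states and inputs, including the final state, have size at most $C(|x_{t_j}|+g)$. Therefore $\bar z\le Cg\sqrt y$, and again $y\le C$.

For large $T$, substituting $\bar z\le Cg$ in the definition of $g$ gives $g^2\le C\Lambda$. This proves the first claim.

Now let $Z_t=g^2I+\sum_{s<t}z_sz_s^\top$ and $S_t=\sum_{s<t}|z_s|^2$. For $t$ in episode $j$, (14) and $\bar z\le Cg$ give $\operatorname{tr}(\Delta_jZ_{t+1}\Delta_j^\top)\le Cg^2$. Thus
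$$|\Delta_jz_t|^2\le Cg^2z_t^\top Z_{t+1}^{-1}z_t\le Cg^2\log\frac{\det Z_{t+1}}{\det Z_t}.$$
By the choice of $\tau$, the transition products in (15) decay geometrically. Young's inequality and (9) give
$$S_t\le C(t+g^2)+Cg^2\log(1+S_t/g^2).$$
Since $\log(1+a)\le\sqrt a$, this implies $S_t\le C(t+g^2)$. ∎

In particular, $\rho\le C(T+\Lambda)$. If $\ell>T$, both upper bounds now follow from (13). Assume $\ell\le T$, and define
$$\mathcal E=\{\Lambda=\ell\}\cap\{\max_{t\le T}U_t(M^\circ)\le1\}.$$
Lemma A.1(a) gives $h_{M^\circ}(z)\le T^{-2}(1+2|z|)$. By Lemmas A.2 and B.1, the second event fails with probability at most $CT^{-3}$. Together with (13), this yields
$$\mathbb E[\rho\,1_{\mathcal E^c}]\le C.\tag{16}$$

**Lemma B.2 (information).** On $\mathcal E$, $M^\circ$ belongs to every $\mathcal C_j$. For $j\ge1$ and $M\in\mathcal C_j$, let $\varphi_i,\psi_i$ be the functions of Lemma A.1 with $E=\Delta G_i$. Then, on $\mathcal E$,
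$$\min_{i<j}\bar\varphi_i^2\le C\ell/j,\qquad\sum_{i<j}\bar\psi_i^2\le C\ell.$$

*Proof.* Where $U_t(M^\circ)$ is finite, $V_t(M)-V_t(M^\circ)=U_t(M)-U_t(M^\circ)$ almost surely. On $\mathcal E$, (11) and (10) give, for every net element $M$,
$$V_t(M^\circ)-V_t(M)\le1+2\ell,\qquad W_t(M^\circ)-W_t(M)\le16\sigma^2\ell+CT^{-3}\ell.$$
So $M^\circ$ passes both tests in (5).

If $M\in\mathcal C_j$, then $U_{t_j}(M)\le4\ell$. By (11) and (12), $\sum_{i<j}q_i(M)^2\le8\ell$.

Given $\mathcal F_{t_i}$, we have $z_{t_i+1}=G_i(y_i+Y)$, with $y_i=(\theta^\star z_{t_i},0)$ and $Y$ as in Lemma A.1(b). That lemma gives the second claim. Combined with Cauchy–Schwarz and Lemma B.1, it also gives
$$\sum_{i<j}\bar\varphi_i\le C\sum_{i<j}(1+|y_i|)q_i(M)\le C\sqrt{(j+\ell)\ell}.$$
This proves the first claim for $j\ge\ell$. For $j<\ell$, it follows from $\bar\varphi_i\le1$. ∎

### B.1 Proof of Theorem 3.2

Work on $\mathcal E$, and write $\Gamma=\Gamma_T(M^\star)$. Let $M\in\mathcal C_j$ and $i<j$. The models $M$, $M_i$ and $M^\circ$ all lie in $\mathcal C_i$, and $\|K(\theta^\circ)-K^\star\|\le1/T$. Hence $k\le\varepsilon_i$ and $\|K_i-K^\star\|\le\varepsilon_i$.

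Every point $(x,K^\star x+kv)$ in (3) therefore has the form $G_iy$ with $|y|\le2$. By Lemmas A.1(a) and B.2,
$$\mathcal I(M^\star,M)\le25\min_{i<j}\bar\varphi_i^2\le C\ell/j.$$
Definition (4) now gives $k^2\le C\Gamma\ell/j$ for every $M\in\mathcal C_j$. Thus $\varepsilon_j^2\le2T^{-2}+C\Gamma\ell/j$ for $j\ge1$.

In episode $j$, $|u_t-K^\star x_t|^2\le2\varepsilon_j^2(1+|x_t|^2)$. The sequence $\varepsilon_j$ is bounded and nonincreasing. Summation by parts and Lemma B.1 give
$$\rho\le C\Big(\ell+\sum_j\varepsilon_j^2\Big)\le C\ell(1+\Gamma\log T).$$
Adding (16) completes the proof. ∎

### B.2 Proof of Theorem 3.5

The function $\omega$ is nondecreasing, subadditive, at most one, and positive on $(0,\infty)$.

**Lemma B.3.** Suppose at most $T$ pairs $(\Delta_j,G_j)$ have bounded norms and satisfy $\sum_{i<j}\omega(\|\Delta_jG_i\|)^2\le C\ell$ for each $j$. With $r_j=\|\Delta_jG_j\|$,
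$$\sum_{j:\,r_j\ge1/T}\omega(r_j)^2\le C\ell\log^2T.$$

*Proof.* Fix a dyadic $r\ge1/(2T)$, and consider the indices with $r\le r_j<2r$. By subadditivity, for each $j$ at most $C\ell/\omega(r)^2$ earlier indices satisfy $\|\Delta_jG_i\|>r/(2d)$. Processing the indices in order, we can therefore place them in at most $1+C\ell/\omega(r)^2$ bins so that $\|\Delta_jG_i\|\le r/(2d)$ whenever $i<j$ share a bin.

Fix a bin. For each index in it, choose unit vectors $e_j,y_j$ with $e_j^\top\Delta_jG_jy_j\ge r$, and put $\zeta_j=G_jy_j$. Let $\mathcal A_j$ consist of the earlier $\zeta_i$ in the bin and the closed ball of radius $cr$. For small $c$, we have $|e_j^\top\Delta_j\zeta|\le r/(2d)$ on $\mathcal A_j$.

Choose $d$ vectors from $\mathcal A_j$ with largest absolute determinant. In the expansion of $\zeta_j$ in this basis, some coefficient has absolute value at least $2$. Adding $\zeta_j$ thus at least doubles the largest determinant. That determinant starts at $(cr)^d$ and never exceeds $C$, so the bin has at most $C\log T$ elements.

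Since $\omega(r_j)\le2\omega(r)$, this dyadic level contributes at most $C\ell\log T$. There are $O(\log T)$ levels. ∎

Now work on $\mathcal E$, with $\varepsilon_j=0$. Apply Lemma B.2 to $M=M_j$, $j\ge1$. Since $\varphi_i(0)=H(\mu^\star,\mu_j)$,
$$H^2(\mu^\star,\mu_j)\le C\ell/j.\tag{17}$$
By (6), applied along a top left singular vector of $\Delta_jG_i$, and the triangle inequality,
$$\omega(\|\Delta_jG_i\|)\le C_0\big(\bar\psi_i+2H(\mu^\star,\mu_j)\big).$$
Lemma B.2 and (17) therefore verify the hypothesis of Lemma B.3.

Since $M^\circ\in\mathcal C_j$ and $\alpha\ge T$, the choice of $M_j$ gives
$$J(\theta_j)\le J(\theta^\circ)+3\ell/T\le J(\theta^\star)+C\ell/T.$$
Let $k_j,b_j,D_j$ be the quantities of Lemma A.4 at $\theta_j$, so that $\|D_j\|=r_j$. By (8), $k_j^2\le C(r_j+\ell/T)$. The indices with $r_j<\ell/T$ thus contribute at most $C\ell$ to $\sum_jk_j^2$.

For the other indices, $k_j^2\le Cr_j$. Invertibility of $P^\star L^\star$ and (8) give $\|b_j\|\le C(k_j+r_j)$. Hence, for $|x|,|v|\le1$,
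$$|\Delta_j(x,K^\star x+k_jv)|=\big|D_jx+b_j\big((K^\star-K_j)x+k_jv\big)\big|\le r_j+2k_j\|b_j\|\le Cr_j.$$
With (17), this gives $\mathcal I(M^\star,M_j)\le C\ell/j+C\omega(r_j)^2$. By (4),
$$k_j^2\le C\Gamma_T(M^\star)\big(\ell/j+\omega(r_j)^2\big).$$
Summing and using Lemma B.3, we obtain $\sum_jk_j^2\le C\ell(1+\Gamma_T(M^\star)\log^2T)$. Finally, $\rho\le C\ell\sum_jk_j^2$ by Lemma B.1. Adding (16) completes the proof. ∎

## C Lower Bounds

### C.1 Proof of Theorem 3.1

We may assume $k>0$. Write $K=K(\theta)$ and $\mathcal I=\mathcal I(M^\star,M)$. Let $T_1=\lfloor c_2/(\mathcal I+1/T)\rfloor$, where $c_2\le1$ is a small constant chosen below. If $T_1$ is below the threshold of Lemma A.3, then $\gamma_T\le C$ and there is nothing to prove.

Otherwise, fix a controller, put $v_t=u_t-K^\star x_t$, and let
$$F=\Big\{\sum_{t<T_1}|u_t-Kx_t|^2\ge c_1k^2T_1/4\Big\}.$$
We claim that
$$\mathbb E\sum_{t<T_1}|v_t|^2>c_1k^2T_1/32\qquad\text{or}\qquad\mathbb P_M(F)\ge1/(2e).\tag{18}$$
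By (2), either alternative gives regret at least $ck^2T_1\ge c\gamma_T$ at one of the two models.

Suppose the first alternative fails. Then $\sum_{t<T_1}|v_t|^2\le c_1k^2T_1/4$ with probability at least $7/8$. Since $|u_t-Kx_t|^2\ge\frac12|(K-K^\star)x_t|^2-|v_t|^2$, Lemma A.3 gives $\mathbb P(F)\ge3/4$.

The recursion $x_{t+1}=L^\star x_t+B^\star v_t+w_{t+1}$ gives $\mathbb E\sum_{t<T_1}|x_t|^2\le CT_1$. By Lemma A.1(a),
$$\mathbb E\sum_{t<T_1}h_M(z_t)^2\le\mathcal I\,\mathbb E\sum_{t<T_1}\big(2+8|x_t|^2+8|v_t|^2/k^2\big)\le C\mathcal IT_1\le Cc_2.$$
For small $c_2$, Lemma A.2 gives $\mathbb P(U_{T_1}(M)>1)\le1/4$. Therefore
$$\mathbb P_M(F)\ge\mathbb E\big[1_Fe^{-U_{T_1}(M)}\big]\ge1/(2e).$$
This proves (18). ∎

### C.2 Proof of Proposition 3.4

Let $\theta^\star$ be the interior point, and let $\mu^\star$ be standard Gaussian. Fix $b$ with $b^\top P^\star L^\star\ne0$. Following the perturbation used in [6], put
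$$\theta=\theta^\star+\delta[-bK^\star\ \ b],\qquad\delta^2=\frac{\log N}{2T}.$$
The hypotheses make $\delta$ small, so $\theta\in\mathcal S$. Here $k=O(\delta)$ and $D=O(\delta^2)$, so (8) gives $k\asymp\delta$. For $M=(\theta,\mu^\star)$, we have $\mathcal I\le C\delta^4\le C/T$. Thus (18) holds with $T_1\ge cT$.

Choose functions $f_1,\dots,f_N$ of $|w|$ that are independent fair signs under $\mu^\star$. Let $\mu_i$ have density $1+\delta f_i$ with respect to $\mu^\star$. These laws are symmetric and satisfy Assumption 2 with a common $\sigma$. Also, $H^2(\mu^\star,\mu_i)\ge\delta^2/8$. The class consisting of $M^\star$ and the models $(\theta,\mu_i)$ therefore has $\Gamma_T\le C$.

On the other hand,
$$\chi^2\Big(\frac1N\sum_i\mu_i^{\otimes T}\,\Big\|\,\mu^{\star\otimes T}\Big)=\frac{(1+\delta^2)^T-1}{N}\le N^{-1/2}.$$
For large $N$, the second alternative in (18) thus implies that $F$ has probability at least $1/(4e)$ under some $(\theta,\mu_i)$. In either alternative, some member of the class has regret at least $c\delta^2T\ge c\log N$. ∎

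### C.3 Proof of Theorem 3.6

**The alternative model.** Consider the map $\theta\mapsto(b,D)$ of Lemma A.4. Its derivative at $\theta^\star$ is $[\dot A\ \dot B]\mapsto(\dot B,\dot A+\dot BK^\star)$, which is invertible. It therefore has a smooth local inverse $\theta(b,D)$. Let $\mathcal S$ be the image of a small closed ball under this inverse.

- In case (a), choose a small $b_0\ne0$ with $b_0^\top P^\star L^\star=0$, choose $b_1$ with $b_1^\top P^\star L^\star\ne0$, and let $\Pi=I$.
- In case (b), let $b_0=0$, $b_1=e_2v^\top$ for a unit vector $v$, and $\Pi=e_1e_1^\top$. Here $e_1,e_2$ are coordinate vectors.

At $\theta^\star+[-b_0K^\star\ \ b_0]$, the matrices $P^\star,K^\star,L^\star$ still satisfy (1). The optimal gain there is thus $K^\star$, and this point equals $\theta(b_0,0)$.

Let $X^\star$ be the matrix $X$ of Lemma A.4 at $\theta^\star$, and set
$$\theta=\theta(b_0+\delta b_1,D),\qquad D=-C_1\delta^2\,\Pi P^\star L^\star X^\star.$$
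In both cases $\Pi P^\star L^\star X^\star\neq0$. For fixed $C_1$ and small $\delta$, the Lipschitz property gives $k\le C\delta$, and (8) gives $k\ge c\delta$. These two constants do not depend on $C_1$.

As $\delta\to0$, we have $L\to L^\star$ and $X\to X^\star$. Hence (7) gives
$$J(\theta)-J(\theta^\star)\le C\delta^2-C_1\delta^2\|\Pi P^\star L^\star X^\star\|_F^2.$$
Fix $C_1$ so that the right side is at most $-\delta^2$, and put $M=(\theta,\mu^\star)$.

**The pair is easy.** Take $x=0$ in (3). In case (a), the input produces a shift of size at least $ck$, so $\mathcal I\ge ck^2$. In case (b), it shifts a uniform coordinate by $k\delta$, so $\mathcal I\ge k\delta/2\ge ck^2$. In both cases, $\Gamma_T(M^\star)\le C$.

**The algorithm keeps the wrong gain.** Let $\tilde x_t$ be the trajectory of the true system under the fixed gain $K(\theta)$. For small $\delta$, $\mathbb E|\tilde x_t|^2\le C$. The shift $D\tilde x_t$ affects only Gaussian coordinates. Along this trajectory, therefore,
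$$V_t(M)-V_t(M^\star)=\tfrac12\big(W_t(M)-W_t(M^\star)\big)=\sum_{s<t}\Big(\tfrac12|D\tilde x_s|^2-\langle w_{s+1},D\tilde x_s\rangle\Big).$$
Take $\delta=c_3T^{-1/4}$. Then $\mathbb E\sum_{s<T}|D\tilde x_s|^2\le Cc_3^4$. For small $c_3$, the inequalities of Markov and Doob show that the displayed process stays in $[-1,1]$ up to time $T$ with probability at least $3/4$.

On this event, $M$ passes both tests in (5). Its advantage in the bias term is at least $T\delta^2=c_3^2\sqrt T$, which exceeds one for large $T$. By induction over episodes, the algorithm always selects $M$, and its trajectory is $\tilde x$.

By Lemma A.3, with probability at least $5/8$ we then have $\sum_{t<T}|u_t-K^\star x_t|^2\ge c_1k^2T$. By (2), the regret is at least $c\sqrt T$. ∎
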